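# The search space of state merging for DFAs with commuting letters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, DFA, State merging, Partial commutation, Decidability

## Abstract

We study state merging when some pairs of letters are known to commute. The basic step is to test whether a finite automaton that respects the commutations can make a given set of merges and still agree with the sample. Propagating the merges and the commutations no longer answers this question. We add one inference rule and prove that the resulting calculus finds every conflict if and only if the graph of commuting pairs is a transitive forest. For those graphs the test is decidable. For every other graph it is undecidable after replacing at most two letters by four commuting copies each.

## 1. Introduction

Deterministic finite automata (DFAs) are often inferred from the logs of concurrent systems, for instance in process mining [1]. There the learner may know more than the sample: certain actions are independent, so the order in which they are recorded does not matter. Trace theory [2] expresses this knowledge by requiring the corresponding transitions to commute.

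The usual way to infer a DFA from labelled strings is to merge states, as RPNI [3] and EDSM [4] do. Dupont et al. [5] described the search space of these algorithms. Vilar [6] gave a categorical description of it, based on the view of automata as functors [7]. In his account a direct merge is a coequalizer, and trying the merges in any fixed order identifies the target in the limit. The only thing the algorithm needs is a test of whether a merge is compatible with the sample.

Vilar left open the use of these techniques for other kinds of automata. The functorial definition allows equations between letters, so commutation is a natural case to examine. Here a new difficulty appears: the coequalizer may agree with the sample although none of its finite quotients does.

### 1.1. An example of merging with commuting letters

Take the letters $a,b,z$, where $z$ commutes with the other two. The sample has the positive string $b$ and the negative strings $bb$, $az$, $bz$, and $bbz$. We write $\lambda$ for the empty string and $qw$ for the state reached from $q$ by $w$.

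First merge the states reached by $\lambda$ and $az$. A DFA can do this: it accepts the strings that become $a^nb$ when the $z$'s are erased and whose number of $z$'s has the parity of $n$.

Now also merge the states reached by $bz$ and $bbz$. No amount of folding and commuting produces a conflict. Indeed, if we ask for exactly $n$ occurrences of $z$, we obtain a language whose minimal automaton makes both merges and agrees with the sample.

That automaton is infinite, and no finite one will do. In a DFA there is an $N\ge1$ such that $z^{2N}$ and $z^N$ have the same effect. The first merge gives $q_0=q_0a^Nz^N$, hence $q_0z^N=q_0$. The second then gives

$$q_0b=q_0bz^N=q_0bbz^N=q_0bb. \tag{1}$$

So a learner has to reject the second merge, for a reason that folding does not reveal.

### 1.2. Why transitive forests?

Join two letters by an edge when they commute. The resulting graph is a *transitive forest* if it has no induced path and no induced cycle on four vertices. These graphs are built from the empty graph by taking disjoint unions and by adding letters that commute with all the others.

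A letter of the last kind behaves like a counter. In the example, the loop $q_0=q_0az$ makes that counter grow without bound. We will see that in a transitive forest such loops account for every obstruction to finiteness. A path on four vertices allows counters to be reset, and then growth need not have such a witness.

### 1.3. The relationship with other decision problems

The closest earlier result concerns permutations. Metaftsis and Raptis [8] proved that a graph group is subgroup separable exactly when its graph is a transitive forest. In our terms, permutation automata over such graphs never show the behaviour of the example. Transitive forests also mark the limit of decidability for the disjointness of rational trace languages [9] and for membership in rational subsets of graph groups [10].

If infinite automata are allowed, the compatibility of merges is a reachability problem with reversible steps. For permutation automata it amounts to subgroup membership, which Kazachkov [11] showed to be decidable exactly for chordal graphs. Ganardi et al. studied such problems for several storage mechanisms [12], and proved decidability for a stack with counters [13]. Those results do not say when a finite automaton exists.

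### 1.4. Objective of the paper

We determine when the compatibility test can be carried out for finite automata. Section 3 turns the argument behind (1) into an inference rule. The main result, Theorem 13, says that the following conditions on the graph are equivalent:

- It is a transitive forest.
- The rule finds a conflict whenever no suitable DFA exists.
- The test is decidable for the graph and for all the graphs obtained by replacing letters with commuting copies.

The negative part includes undecidability for a fixed chordal graph with ten letters, on instances for which an infinite automaton always exists. For transitive forests we obtain a convergent merging algorithm all of whose hypotheses respect the commutations. We give no bound on its running time.

## 2. Basic concepts

### 2.1. Independence graphs

An *independence graph* $\Gamma$ is a finite simple graph whose vertices form an alphabet $\Sigma$. We write $\Gamma[\Delta]$ for the subgraph induced by $\Delta\subseteq\Sigma$, and $\Gamma-\Delta$ for $\Gamma[\Sigma\setminus\Delta]$. Two strings are equivalent, $s\equiv t$, if one is obtained from the other by repeatedly exchanging consecutive letters that are adjacent in $\Gamma$. The monoid $\Sigma^*/{\equiv}$ is cancellative [2].

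A letter is *universal* if it is adjacent to all the other letters. Every nonempty connected transitive forest has a universal letter [14].

An *expansion* of $\Gamma$ replaces each letter by a nonempty finite set of pairwise adjacent copies. Copies of different letters are adjacent when the originals are. An induced path or cycle on four vertices cannot contain two copies of the same letter. Therefore, expansions of transitive forests are transitive forests.

### 2.2. Automata, merges, and samples

A *$\Gamma$-automaton* is a total deterministic automaton, possibly infinite, in which $qxy=qyx$ for every state $q$ and all adjacent letters $x,y$. In the language of [6,7], it is a functor to **Set** from the input category with the equations $xy=yx$ added. It is a *$\Gamma$-DFA* if it has finitely many states.

A *merge* is a pair of strings, written $s\sim t$. An automaton *makes* it if $q_0s=q_0t$. An *instance* $(R,S)$ consists of a finite set $R$ of merges and a finite sample $S$ of positive and negative strings. An automaton *realizes* the instance if it makes all the merges and agrees with the sample. The instance is *finitely compatible* if some $\Gamma$-DFA realizes it.

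When $\Gamma$ has no edges, finite compatibility is the test used in [6]. There the merged strings are prefixes of the sample. This restriction does not affect decidability, since we can add the strings of $R$ to the sample and try all their labellings.

We will build automata from languages. Let $\mathtt{Min}(K)$ be the automaton whose states are the residuals $s^{-1}K$ of a language $K$. The next lemma is immediate from this definition.

**Lemma 1.** *Suppose that $K$ is closed under $\equiv$, and that $sw\in K\iff tw\in K$ for every merge $s\sim t$ of $R$ and every string $w$. Then $\mathtt{Min}(K)$ is a $\Gamma$-automaton that makes the merges of $R$.*

## 3. Stable automata

The exponent $N$ in (1) depends on the automaton. In this section we replace it by a formal symbol.

### 3.1. Pseudo-inverses

Give each letter $x$ a companion $x'$. For $\Delta\subseteq\Sigma$, let $\tilde\Delta$ consist of the letters of $\Delta$ and their companions. A *$\Gamma$-action* is a set with a map $q\mapsto q\ell$ for each $\ell\in\tilde\Sigma$, subject to the identities

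$$xx'=x'x,\qquad xx'x'=x',\qquad \ell k=k\ell, \tag{2}$$

where the last one is required for $\ell\in\{x,x'\}$ and $k\in\{y,y'\}$ with $x,y$ adjacent. A *morphism* of actions is a map that commutes with all the letters of $\tilde\Sigma$.

The companions are modelled on Drazin's pseudo-inverses [15]. Adding such an operation in order to enumerate properties of finite structures is a known technique in semigroup theory [16].

Put $x^\omega=xx'$. Then $x^\omega x^\omega=x^\omega$ and $x'x^\omega=x'$. An element $q$ *absorbs* $x$ if $qx^\omega=q$. Let $\Sigma_x$ consist of $x$ and its neighbours. An action is *stable* if it satisfies the rule

$$q=qxw\ \text{ with }\ w\in\tilde\Sigma_x^{\,*}\quad\Longrightarrow\quad q=qx^\omega \tag{3}$$

for every element $q$ and every $x\in\Sigma$. Stability is preserved by subactions, by products, and by restriction to the letters of an induced subgraph.

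**Lemma 2.**

1. *An action is stable if, for some $N\ge1$, it satisfies $x^Nx^\omega=x^N$ for all $x$.*
2. *Every finite stable action has such an $N$.*
3. *The transitions of a $\Gamma$-DFA extend to a stable action. So do those of a $\Gamma$-automaton whose states form a finite-dimensional vector space and whose transitions are linear.*

**Proof.** For the first claim, let $q=qxw$ as in (3). Since $w$ commutes with $x$, we have $q=qw^Nx^N=qw^Nx^Nx^\omega=qx^\omega$.

On a finite set, choose $N\ge1$ with $x^{2N}=x^N$ for all $x$. Then $qx^N=(qx^N)xx^{N-1}$, and (3) gives the second claim.

For a DFA, take the same $N$ and put $x'=x^{2N-1}$. In the linear case, write the minimal polynomial of $x$ as $T^km(T)$ with $m(0)\ne0$. Let $x'=f(x)$, where $f\equiv0\pmod{T^k}$ and $Tf\equiv1\pmod m$. In both cases (2) and the hypothesis of the first claim hold. □

A $\Gamma$-automaton is *stable* if its transitions extend to a stable action. An instance is *stably compatible* if a stable automaton realizes it. By Lemma 2, finite compatibility implies stable compatibility.

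### 3.2. The stable quotient

Let $G$ be a finite set of generators and $R$ a finite set of equations $ps=qt$, with $p,q\in G$ and $s,t\in\tilde\Sigma^*$. Let $\approx$ be the least equivalence on $G\times\tilde\Sigma^*$ that contains $R$, contains all the instances of (2), is preserved by appending letters, and is closed under (3). Call the quotient $\mathrm{St}(G,R)$.

This is a stable action. Any assignment of the generators in a stable action that satisfies $R$ extends to a morphism from $\mathrm{St}(G,R)$. Moreover, $\approx$ is recursively enumerable, since each of its pairs has a finite derivation.

In the example of Section 1.1, rule (3) turns $q_0\approx q_0za$ into $q_0\approx q_0z^\omega$. The conflict is then the finite derivation

$$q_0b\approx q_0bzz'\approx q_0bbzz'\approx q_0bb.$$

If all conflicts are found in this way, an argument that goes back to McKinsey [17] gives an algorithm.

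**Lemma 3.** *An instance $(R,S)$ is stably compatible if and only if no positive string is identified with a negative one in $\mathrm{St}(\{q_0\},R)$. If every stably compatible instance over $\Gamma$ is finitely compatible, then finite compatibility over $\Gamma$ is decidable.*

**Proof.** An identification in $\mathrm{St}(\{q_0\},R)$ holds in every stable automaton that makes the merges. If no positive string is identified with a negative one, the action itself realizes the instance once the images of the positive strings are declared final.

For the second claim, search in parallel for a $\Gamma$-DFA that realizes the instance and for a derivation of a conflict. Exactly one search succeeds. □

We will also need to move instances between graphs.

**Lemma 4.** *An instance over $\Gamma[\Delta]$ is finitely compatible over $\Gamma[\Delta]$ if and only if it is so over $\Gamma$. The same holds for stable compatibility.*

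**Proof.** In one direction, forget the other letters. In the other, let them and their companions act as the identity. □

## 4. From stable automata to finite automata

### 4.1. Two constructions

The two operations that build transitive forests have counterparts on actions. The first one corresponds to disjoint unions.

**Lemma 5.** *Let $\Sigma$ be the disjoint union of $\Sigma_1$ and $\Sigma_2$, with no edges between them. Let $Y_i$ be a stable $\Gamma[\Sigma_i]$-action, for $i=1,2$. The sets $Y_1,Y_2$ may overlap. If the letters of $\tilde\Sigma_i$ fix the points outside $Y_i$, then $Y_1\cup Y_2$ is a stable $\Gamma$-action.*

**Proof.** Each instance of (2) or (3) uses the letters of a single $\tilde\Sigma_i$. For those letters, the union consists of $Y_i$ and some fixed points. □

The second one adds universal letters that act on a finite set.

**Lemma 6.** *Let $Z$ be a set of universal letters. Let $E$ be a finite stable $\Gamma[Z]$-action, and let $W$ be a finite stable $(\Gamma-Z)$-action that contains the set $E$. There are a finite stable $\Gamma$-action $F$ and an injective map $\phi:E\to F$ with the following property. If $e,f\in E$ and $\ell\in\tilde\Sigma$ satisfy $(ec)\ell=fc$ for all $c\in\tilde Z^*$, then $\phi(e)\ell=\phi(f)$.*

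**Proof.** Let $C$ be the finite commutative monoid of maps of $E$ generated by $\tilde Z$. On $F=W^C$ define

$$(h\ell)(c)=\begin{cases}h(\ell c)&\text{if }\ell\in\tilde Z,\\ h(c)\,\ell&\text{otherwise.}\end{cases}$$

Maps of the first kind commute with maps of the second kind. The remaining identities of (2) are inherited from $C$ and $W$, and so is $x^Nx^\omega=x^N$ for large $N$. Hence $F$ is stable by Lemma 2.

Put $\phi(e)(c)=ec$. Evaluation at the identity shows that $\phi$ is injective. The required property follows from the definition of the action. □

### 4.2. The embedding theorem

Let $V$ be a subset of an action. A map $\phi$ from $V$ to another action *respects transitions* if $\phi(p)\ell=\phi(p\ell)$ whenever $\ell\in\tilde\Sigma$ and both $p$ and $p\ell$ are in $V$. Over a transitive forest, every finite piece of a stable action can be reproduced in a finite one.

**Theorem 7.** *Let $\Gamma$ be a transitive forest, $Y$ a stable $\Gamma$-action, and $V\subseteq Y$ a finite set. There is an injective map from $V$ to a finite stable $\Gamma$-action that respects transitions.*

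**Proof.** We use induction on $|\Sigma|$. If $\Sigma$ is empty, $V$ itself is such an action.

For any graph for which the theorem is already known, we have the following consequence:

$(\ast)$ Every finite subset $U$ of an action $\mathrm{St}(G,R)$ is mapped injectively by some morphism to a finite stable action.

To see this, write each element of $U$ in the form $ps$ with $p\in G$. Apply the theorem to the generators together with all the prefixes of these expressions and of the sides of the equations. The images of the generators satisfy $R$, so they determine a morphism. On $U$ it agrees with the injective map given by the theorem.

If $\Gamma$ is disconnected, split it into two nonempty parts with no edges between them. The induction hypothesis gives a finite stable action for each part, and we may assume that both contain $V$. Lemma 5 finishes this case.

Suppose that $\Gamma$ is connected, and let $Z\neq\emptyset$ be its set of universal letters. Since we can take products, it suffices to fix distinct $u,v\in V$ and find a map that respects transitions and separates them. We will construct:

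- a nonempty set $Z_0\subseteq Z$;
- a finite stable $\Gamma[Z_0]$-action $\bar E$;
- a stable $(\Gamma-Z_0)$-action $\bar Y$ that contains the set $\bar E$;
- a map $\pi:V\to\bar E$ with $\pi(u)\ne\pi(v)$ such that, whenever $\ell\in\tilde\Sigma$ and $p,p\ell\in V$,

$$(\pi(p)c)\,\ell=\pi(p\ell)\,c\qquad\text{for all }c\in\tilde Z_0^*. \tag{4}$$

This is enough. The induction hypothesis, applied to $\bar E\subseteq\bar Y$, replaces $\bar Y$ by a finite stable action in which (4) still holds. Lemma 6 then gives the map $\phi\circ\pi$ that we need.

*Case 1: $uz^\omega\ne vz^\omega$ for some $z\in Z$.*

The map $q\mapsto qz^\omega$ is a morphism from $Y$ onto the subaction $Yz^\omega$. On this subaction $z$ is a bijection with inverse $z'$.

Choose $P\ge1$ such that $uz^\omega$ and $vz^\omega$ lie in different orbits of $z^P$. If they lie in different orbits of $z$, take $P=1$. If they share a finite orbit, take its length. If they share an infinite orbit, take $P$ larger than their distance in it.

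Let $\bar Y$ be the set of orbits of $z^P$ in $Yz^\omega$. It is a $\Gamma$-action because $z$ is universal. It is also stable. Indeed, if $q$ and $qxw$ have the same orbit, then $q=qxwc$, where $c$ is a power of $z$ or of $z'$. Since $z\in\Sigma_x$, rule (3) applies in $Y$.

Take $Z_0=\{z\}$, let $\pi(p)$ be the orbit of $pz^\omega$, and put $\bar E=\{\pi(p)z^j\mid p\in V,\ 0\le j<P\}$. Equation (4) holds because $\pi$ is the restriction of a morphism.

*Case 2: $uz^\omega=vz^\omega$ for all $z\in Z$.*

Call an element of $Y$ *transient* if it absorbs no letter of $Z$. If $q$ absorbs $z\in Z$, then so does $qs$ for every $s\in\tilde\Sigma^*$. Also, $qs$ absorbs $z$ whenever $z'$ occurs in $s$.

One of $u,v$ is transient. Otherwise $u$ absorbs some $y\in Z$ and $v$ absorbs some $z\in Z$. Then $u=uy^\omega=vy^\omega$ absorbs $z$ as well, and $u=uz^\omega=vz^\omega=v$. So assume that $u$ is transient, and take $Z_0=Z$.

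Let $E=\{pc\mid p\in V,\ c\in\tilde Z^*\}\subseteq Y$. All the equations $pc=qd$ that hold in $E$ follow from a finite set $R_0$ of them by appending and commuting letters of $\tilde Z$. This is a consequence of Rédei's theorem that congruences on $\mathbb N^k$ are finitely generated [18]. Apply it to the congruence that these equations generate on the free commutative monoid over $V\cup\tilde Z$, and consider the monomials with exactly one factor from $V$.

Next we define two actions $Y_1,Y_2$ that contain $E$.

- If $Z=\Sigma$, put $\Sigma_1=\Sigma_2=\emptyset$ and $Y_1=Y_2=E$.
- Otherwise $\Gamma-Z$ has no universal letter, so it is disconnected. Split its letters into nonempty sets $\Sigma_1,\Sigma_2$ with no edges between them. Let $R_i$ consist of $R_0$ and the equations $p\ell=q$ that hold in $Y$, with $p,q\in V$ and $\ell\in\tilde\Sigma_i$. Put $Y_i=\mathrm{St}(V,R_i)$ over the smaller graph $\Gamma[Z\cup\Sigma_i]$.

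In the second situation, $R_0$ gives a map $E\to Y_i$, and the stability of $Y$ gives a morphism $Y_i\to Y$. Their composition is the inclusion of $E$. So we can regard $E$ as a subset of $Y_i$.

For $e,f\in E$, write $e\to f$ if $e=fs$ holds in $Y_1$ or in $Y_2$ for some string $s$. Then $e=fs$ also holds in $Y$. In particular, if $e$ is transient, so is $f$.

We claim that a transient $e$ has finitely many successors. Let $e=pcs$ in $Y_i$, where $f=pc$ is a successor. Since $e$ is transient, $c$ contains no companions. It remains to bound its length.

- If $Z=\Sigma$, consider the pairs $(p,d)\in V\times\mathbb N^Z$ with $e=pd$. No two of them with the same $p$ are comparable, since $e=pd=pdd_1$ with $d_1$ nonempty would give $e=ed_1$, against (3). By Dickson's lemma there are finitely many such pairs, and this bounds $c$.
- If $Z\ne\Sigma$, then $(\ast)$ gives a morphism $\theta$ from $Y_i$ to a finite stable action with $\theta(e)\ne\theta(ez^\omega)$ for all $z\in Z$. Let $N$ be given by Lemma 2 for that action. Each $z$ occurs fewer than $N$ times in $c$, since otherwise $\theta(e)$ would absorb $z$.

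This proves the claim.

Let $B$ consist of $u$ and all the elements reachable from it by $\to$. They are all transient. We show that $B$ is finite, by the argument of Karp and Miller [19]. If it were infinite, König's lemma would give an infinite path $e_0\to e_1\to\cdots$ of distinct elements. Each of them has the form $pc$ with $(p,c)\in V\times\mathbb N^Z$. By Dickson's lemma there are $j<k$ with $e_k=e_jd$ for a nonempty $d\in Z^*$. Following the path gives $e_j=e_ks=e_jds$ in $Y$, for some string $s$. By (3), $e_j$ absorbs the first letter of $d$, a contradiction.

Finally, let $D_i$ be the subaction of $Y_i$ generated by $E\setminus B$. It is nonempty because it contains $uz^\omega$ for $z\in Z$. It is disjoint from $B$ because $B$ is closed under $\to$. Let $\bar Y_i$ be the result of collapsing $D_i$ to a single point $0$. This action is stable: an equation $q=qxw$ with $q\ne0$ already holds in $Y_i$, and $0$ absorbs every letter.

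The image of $E$ in both quotients is the same finite stable $\Gamma[Z]$-action $\bar E=B\cup\{0\}$. Take $\bar Y_1$ and $\bar Y_2$ disjoint outside $\bar E$, and let $\bar Y$ be their union, made into a $(\Gamma-Z)$-action by Lemma 5. Let $\pi$ be the quotient map. It separates $u$ from $v$ because $u\in B$. For $\ell\in\tilde Z\cup\tilde\Sigma_i$, equation (4) holds in $\bar Y_i$, since $c$ commutes with $\ell$ there. □

We can now return to automata.

**Corollary 8.** *If $\Gamma$ is a transitive forest, every stably compatible instance is finitely compatible, and finite compatibility is decidable.*

**Proof.** Take a stable automaton that realizes $(R,S)$. Apply Theorem 7 to $q_0$ and the states reached by the prefixes of the strings of $R$ and $S$. In the finite action, take the image of $q_0$ as the initial state and the images of the positive strings as the final states. This DFA realizes the instance. Decidability follows from Lemma 3. □

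By Lemma 2, linear transitions give stable automata too. So over these graphs, weighted and probabilistic automata cannot make any set of merges that a DFA cannot make.

**Corollary 9.** *Let $\Gamma$ be a transitive forest. Suppose that we are given a row vector and one square matrix for each letter, over any field, and that the matrices of adjacent letters commute. If merged strings reach the same vector, and no positive string reaches the same vector as a negative one, then the instance is finitely compatible.*

## 5. The remaining graphs

A graph that is not a transitive forest contains an induced path or cycle on four vertices. We treat the path by simulating a system of counters, and the cycle by a reduction from finite monoids.

### 5.1. Lossy counter systems

A *lossy system* has counters $0,\dots,d-1$, a finite set of states with an initial state $p_0$, and finitely many transitions

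$$\tau=(p,\alpha,J,\beta,q).$$

Here $p,q$ are states, $\alpha,\beta\in\mathbb N^d$, and $J$ is a set of counters that contains $0$. From a configuration $(p,m)$ with $m\ge\alpha$, the transition leads to $(q,n+\beta)$ for any $n\in\mathbb N^d$ that satisfies $n\le m-\alpha$ and vanishes outside $J$. The tokens $m-\alpha-n$ are *lost*, and the counters outside $J$ are *reset*. Runs start at $(p_0,0)$.

The system is *bounded* if it reaches finitely many configurations. It is *productive* if counter $0$ reaches arbitrarily large values.

The next lemma is a form of the undecidability of boundedness for reset nets and lossy machines [20,21]. We repeat the argument in order to fix the number of counters.

**Lemma 10.** *No algorithm distinguishes the bounded from the productive lossy systems with four counters.*

**Proof.** Consider a deterministic two-counter machine started with empty counters. Its halting is undecidable [22]. So is the boundedness of its run, since a bounded run can be followed until it halts or repeats a configuration.

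We build a system with the states of the machine and two more, $r$ and $f$. Counters $1$ and $2$ represent those of the machine, and counter $3$ is a pool. The transitions are:

- An increment of counter $i$ moves a token from the pool to $i$, and a decrement moves one back. The zero branch of a test on $i$ resets $i$.
- Every state of the machine can go to $r$, resetting the pool.
- Loops on $r$ move a token from counter $1$ or $2$ to the pool.
- A transition from $r$ to $p_0$ resets counters $1$ and $2$ and adds one token to the pool.
- A transition goes from $r$ to $f$, and a loop on $f$ moves a token from the pool to counter $0$.

The transitions from $r$ to $p_0$ divide a run into rounds, and they are the only ones that create tokens. Each round begins with some number $k$ of tokens, all in the pool.

If the machine is unbounded, we can simulate it until its counters add up to $k$, and then go to $r$ without loss. From there we can start a round with $k+1$ tokens, or move the $k$ tokens to counter $0$. So the system is productive.

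Suppose instead that the counters of the machine never add up to more than $\kappa$. A round completed without loss simulates the machine faithfully and reaches $r$ from an empty pool, so $k\le\kappa$. After a round with a loss, the next one starts with at most $k$ tokens. Hence there are never more than $\kappa+1$ tokens. □

### 5.2. The case of the path

Let $\Pi_d$ have the letters $a$, $b$, $y_0,\dots,y_{d-1}$, and $z_0,\dots,z_{d-1}$. All the $y_j$ and $z_j$ are pairwise adjacent. The neighbours of $a$ are the $y_j$, and the neighbours of $b$ are the $z_j$. Thus $\Pi_1$ is the path on four vertices, and each $\Pi_d$ is a chordal expansion of it.

**Theorem 11.** *From a lossy system with $d$ counters one can compute an instance over $\Pi_d$ such that:*

1. *The instance is stably compatible.*
2. *If the system is bounded, the instance is finitely compatible.*
3. *If the system is productive, the instance is not finitely compatible.*

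*In particular, finite compatibility over $\Pi_4$ is undecidable.*

**Proof.** Make two copies of each state, a $y$-state and a $z$-state, and let every transition go from each kind to the other. Take $p_0$ to be a $y$-state. This preserves boundedness and productivity. We describe everything for transitions that leave a $y$-state. For the others, exchange $y$ with $z$ and $a$ with $b$, leaving unchanged the codes defined next.

Give each state and each transition $\sigma$ its own code $\langle\sigma\rangle=a^ib$, with $i\ge1$. Number the transitions with distinct integers $k(\tau)\ge3$, and put

$$h_\tau=b\,y_0^{k(\tau)}\,b,\qquad g_1=az_0a,\qquad g_2=az_0^2a.$$

Write $y^m$ for $y_0^{m_0}\cdots y_{d-1}^{m_{d-1}}$, and similarly $z^m$. A transition $\tau=(p,\alpha,J,\beta,q)$ contributes the merges

$$\langle p\rangle y^\alpha\sim\langle\tau\rangle a,\qquad
\langle\tau\rangle y_j\sim\langle\tau\rangle z_j\ \ (j\in J),\qquad
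\langle\tau\rangle\sim\langle q\rangle z^\beta h_\tau. \tag{5}$$

The idea is that the surviving tokens are turned into $z$'s, and the lost ones are hidden behind $h_\tau$. We add one more merge:

$$\langle p_0\rangle y_0g_1\sim\langle p_0\rangle y_0g_2. \tag{6}$$

The sample has the positive string $\langle p_0\rangle g_1$ and the negative string $\langle p_0\rangle g_2$.

Define the *history* $H(\rho)$ of a run as follows. The empty run has history $\lambda$. If $\rho$ ends in $(p,m)$ and is extended by $\tau$ with surviving tokens $n$, the new history is $h_\tau y^{m-\alpha-n}aH(\rho)$. Let $K_0$ be the set of the strings

$$\langle p\rangle\,y^m\,H(\rho)\,g_1, \tag{7}$$

$$\langle\tau\rangle\,z^n\,y^{m-\alpha-n}\,a\,H(\rho)\,g_1, \tag{8}$$

and their counterparts for $z$-states. Here $\rho$ is any run ending in $(p,m)$, and $\tau,n$ describe any possible next step. Let $K$ be the closure of $K_0$ under $\equiv$.

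We check the hypothesis of Lemma 1. If $\langle\sigma\rangle w\equiv\langle\sigma_1\rangle w_1$, then projecting onto $\{a,b\}$ gives $\sigma=\sigma_1$, and cancelling gives $w\equiv w_1$. So we can examine what follows the code.

When $\rho$ ends in a $y$-state, $H(\rho)g_1$ begins with $az_0^ka$. The exponent $k$ is $1$ if $\rho$ is empty, and it is the number of the last transition otherwise. Commutations do not change the number of $z_0$'s between the first two $a$'s. Also, every $y_j$ in $H(\rho)g_1$ comes after a $b$, and every $z_j$ comes after an $a$. Therefore, the only counter letters that can be moved next to the code are those displayed in (7) and (8).

Consider which sides of merges can be prefixes, up to $\equiv$, of a string (7):

- The side $\langle p\rangle y^\alpha$ requires $m\ge\alpha$. Replacing it gives (8) with $n=0$.
- The right side of the third merge in (5), for a transition entering $p$, requires that transition to be the last one of $\rho$. Replacing it gives the string (8) for the last step of $\rho$.
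- A side of (6) would require both $k\le2$ and $m_0\ge1$. But $k\le2$ means that $\rho$ is empty, and then $m=0$.

For a string (8), the possibilities are:

- The side $\langle\tau\rangle a$ requires $n=0$. Replacing it gives (7).
- The second merge in (5) changes $n_j$ by one, with $j\in J$ and within the allowed range.
- Replacing $\langle\tau\rangle$ by $\langle q\rangle z^\beta h_\tau$ gives the string (7) for the extended run, because $h_\tau$ commutes with the $z_j$.

So $\mathtt{Min}(K)$ makes all the merges. It accepts the positive string, and it rejects the negative one because $k\ne2$.

We need one more property of $K$. Each step adds both an $a$ and a $b$ to the history, and there are finitely many runs of each length. So $K$ has finitely many strings with a given number of $a$'s, and the same holds for $b$. It follows that

$$w\ne\lambda\ \text{ and }\ sw^*t\subseteq K\quad\Longrightarrow\quad w\text{ contains both }a\text{ and }b. \tag{9}$$

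To prove the first claim, let every companion send all the states of $\mathtt{Min}(K)$ to the empty residual, which is $b^{-1}K$. The identities (2) hold. Suppose that $q=qxw$ as in (3), with $q$ nonempty. Then $w$ has no companions, and (9) shows that $xw$ contains both $a$ and $b$. This is impossible, since no $\Sigma_x$ contains both. The empty residual absorbs every letter, so the action is stable.

For the second claim, suppose that the system is bounded. Its runs are the paths of a finite graph, and each step prepends a fixed string to the history. So $K_0$ is regular. We use the following result of trace theory [23]; see also [2]. The closure under $\equiv$ of a regular language $K_0$ is regular if, whenever $sw^*t\subseteq K_0$ with $w\neq\lambda$, the letters of $w$ induce a connected subgraph of the complement of $\Gamma$. In the complement of $\Pi_d$, every set of letters that contains $a$ and $b$ is connected. By (9), $K$ is regular, and $\mathtt{Min}(K)$ is finite.

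For the third claim, take any $\Pi_d$-automaton that makes the merges. Apply the merges (5) in order to each step of a run $\rho$ that ends in $(p,m)$. Since $0\in J$, additional tokens of counter $0$ can be carried through every step. This gives, for all $i\ge0$,

$$q_0\langle p_0\rangle y_0^i=q_0\langle p\rangle\,y^my_0^i\,H(\rho),$$

with $z$ in place of $y$ on the right if $p$ is a $z$-state.

Suppose that the automaton is finite, and choose $N\ge1$ with $x^{2N}=x^N$ for all $x$. By productivity there is a run with $m_0\ge N$. For that run, the right side is the same for $i=0$ and $i=N$. Hence $q_0\langle p_0\rangle y_0^N=q_0\langle p_0\rangle$. Since $g_1$ and $g_2$ commute with $y_0$, merge (6) now gives $q_0\langle p_0\rangle g_1=q_0\langle p_0\rangle g_2$, against the sample.

The last statement follows from Lemma 10. □

### 5.3. The case of the square

Let $C_4$ have the letters $a,b,c,d$, where each of $a,b$ is adjacent to each of $c,d$. Here no expansion is needed.

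Gurevich [24] proved that the following problem is undecidable. Given a finite alphabet $\Delta$ and pairs $(s_0,t_0),\dots,(s_k,t_k)$ of nonempty strings, is there a homomorphism $h$ from $\Delta^*$ to a finite monoid with $h(s_0)\ne h(t_0)$ and $h(s_i)=h(t_i)$ for $i\ge1$? Our reduction follows Mihailova's construction for groups [25].

**Theorem 12.** *Finite compatibility over $C_4$ is undecidable.*

**Proof.** We may assume $s_0\ne t_0$. Let the homomorphisms $\mu$ and $\nu$ send the $i$th letter of $\Delta$ to $a^ib$ and $c^id$, respectively. Take the merges $\mu(\gamma)\sim\nu(\gamma)$ for $\gamma\in\Delta$, and $\nu(s_i)\sim\nu(t_i)$ for $i\ge1$. Let $\nu(s_0)$ be positive and $\nu(t_0)$ negative.

Suppose that a $C_4$-DFA realizes this instance. The relation $q_0\nu(s)=q_0\nu(t)$ is a right congruence of finite index on $\Delta^*$. It is also a left congruence, because

$$q_0\nu(\gamma s)=q_0\mu(\gamma)\nu(s)=q_0\nu(s)\mu(\gamma).$$

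Its quotient map is the required $h$.

Conversely, let $h$ be given. Let $K$ consist of the strings whose projections onto $\{a,b\}$ and $\{c,d\}$ are $\mu(s)$ and $\nu(t)$, for some $s,t$ with $h(s^{\mathrm{rev}}t)=h(s_0)$. This language is regular, is closed under $\equiv$, and agrees with the sample.

Both codes are prefix codes. So a side of a merge followed by $w$ can lie in $K$ only if $w$ itself has projections $\mu(s)$ and $\nu(t)$. In that case, the membership of both $\mu(\gamma)w$ and $\nu(\gamma)w$ is determined by $h(s^{\mathrm{rev}}\gamma t)$. The membership of $\nu(s_i)w$ and $\nu(t_i)w$ is determined by $h(s^{\mathrm{rev}}s_it)=h(s^{\mathrm{rev}}t_it)$. Lemma 1 gives the DFA. □

### 5.4. The characterization

We can now put the pieces together.

**Theorem 13.** *For an independence graph $\Gamma$, the following are equivalent:*

1. *$\Gamma$ is a transitive forest.*
2. *Every stably compatible instance over $\Gamma$ is finitely compatible.*
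3. *Finite compatibility is decidable over every expansion of $\Gamma$.*

*If they fail, finite compatibility is undecidable over an expansion that replaces at most two letters by four copies each and leaves the others unchanged.*

**Proof.** The first condition implies the other two by Corollary 8, since expansions of transitive forests are transitive forests. For the converses, we use Lemma 4 to pass to induced subgraphs.

If $\Gamma$ contains an induced $C_4$, then finite compatibility over $\Gamma$ is undecidable by Theorem 12. So the third condition fails, and the second fails by Lemma 3.

Suppose that $\Gamma$ contains an induced $\Pi_1$. Apply Theorem 11 to the system with one counter and one loop that adds a token. The instance is stably compatible and not finitely compatible, so the second condition fails. Replacing each inner letter of the path by four copies produces an induced $\Pi_4$, so the third fails too. □

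## 6. Samples and learning

With the test available, the data-independent algorithms of [6] can be run among $\Gamma$-DFAs. Fix a computable enumeration $\mathrm P$ of the pairs of strings.

**Algorithm 1:** State merging with commuting letters.

```
Input: A sample S
Output: A Γ-DFA that agrees with S
R ← ∅;
for each pair (s, t) of prefixes of strings of S, in the order of P do
    if (R ∪ {s ~ t}, S) is finitely compatible then
        R ← R ∪ {s ~ t};
    end
end
return the first Γ-DFA that realizes (R, S);
```

The proof of convergence adapts that of Theorem 12 in [6].

**Theorem 14.** *Let $\Gamma$ be a transitive forest and $L$ a regular language closed under $\equiv$. On every finite sample of $L$, Algorithm 1 halts with a $\Gamma$-DFA that agrees with the sample. The set of pairs of prefixes that it merges is maximal among all such automata. The algorithm identifies $L$ in the limit from positive and negative examples, for any $\mathrm P$.*

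**Proof.** The tests are computable by Corollary 8. The initial instance is realized by $\mathtt{Min}(L)$, and the loop preserves finite compatibility. So the final search ends. A rejected merge remains incompatible when $R$ grows, which gives maximality.

For each state $q$ of $\mathtt{Min}(L)$, choose a shortest string $\sigma(q)$ that reaches it. Take an initial segment of $\mathrm P$ that contains all the pairs $(\sigma(q)x,\sigma(qx))$ with $x\in\Sigma$. Form a finite set with the strings $\sigma(q)$ and the strings of that segment. For each pair $(s,t)$ of the segment with $s^{-1}L\ne t^{-1}L$, add two strings $sw,tw$ on which $L$ differs.

On any sample of $L$ that contains this set, the algorithm accepts exactly those pairs of the segment that $\mathtt{Min}(L)$ merges. By induction on the length, the output then merges every string with the corresponding $\sigma(q)$. These strings are in the sample, so the output recognizes $L$. □

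## 7. Conclusions

When letters commute, the finiteness of the target forces identifications that folding does not find. Rule (3) accounts for all of them exactly when the independence graph is a transitive forest. For those graphs the search space of state merging is computable. For every other graph, a small expansion makes it uncomputable.

The negative result concerns the exact test of merges. It does not prevent identification in the limit, since a learner can always ignore the commutations, at the price of intermediate hypotheses that may violate them.

Two questions remain. Our decision procedure runs two enumerations, so its cost is unknown. Also, Theorem 13 settles decidability for a graph together with its expansions. We have not determined it for the individual graphs that contain an induced $\Pi_1$ but neither an induced $C_4$ nor an induced $\Pi_4$, the simplest being $\Pi_1$ itself.
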